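# Orthocentric Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplex random features (SimRFs) minimise the mean squared error (MSE) of positive random features among couplings whose norms are independent of one another and of the directions. Outside that class the best geometry depends on the input, yet a feature map must be drawn once for all inputs. We ask what this costs. We first solve the weight-dependent optimisation exactly when the norms are comparable; for Gaussian data the solution is an *orthocentric simplex*. We then introduce *Orthocentric Random Features* (OcRFs), an unbiased mechanism that uses no information about the data and is as cheap to apply as SimRFs. For a block of $d$ features in $\mathbb R^d$, its MSE at every input is within a factor $1+(3+o(1))/d$ of that of the best isotropic coupling tuned to that input. The constant 3 cannot be improved. For SimRFs the corresponding factor is infinite.

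## 1. Introduction

Positive random features (PRFs; Choromanski et al., 2021) estimate the Gaussian kernel $K(\boldsymbol x,\boldsymbol y)=e^{-\|\boldsymbol x-\boldsymbol y\|^2/2}$ by

$$\widehat K(\boldsymbol x,\boldsymbol y)=\frac{e^{-\|\boldsymbol x\|^2-\|\boldsymbol y\|^2}}{m}\sum_{i=1}^m e^{\boldsymbol w_i^\top(\boldsymbol x+\boldsymbol y)},\qquad \boldsymbol w_i\sim\mathcal N(0,\mathbf I_d).$$

The estimator is unbiased however the $\boldsymbol w_i$ are correlated. Rescaling it gives an estimator of the softmax kernel with the same relative error.

**Definition 1.1.** A *coupling* $\pi$ is a joint law of $\boldsymbol w_1,\dots,\boldsymbol w_m$ with $\mathcal N(0,\mathbf I_d)$ marginals that is invariant under a common rotation. With $v=\|\boldsymbol x+\boldsymbol y\|$ and $s=v^2$, its *normalised error* and its *regret* are

$$\mathcal E(\pi,s)=\frac{m\,\mathrm{MSE}(\widehat K)}{K^2},\qquad \mathrm{Reg}(\pi)=\sup_{s>0}\frac{\mathcal E(\pi,s)}{\mathcal E^*(s)},\qquad\text{where }\ \mathcal E^*(s)=\inf_{\pi'}\mathcal E(\pi',s).$$

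Randomly rotating an arbitrary joint law averages its normalised error over the direction of $\boldsymbol x+\boldsymbol y$. Our lower bounds therefore also hold for the worst direction of a law that is not invariant.

Reid et al. (2023) proved that a regular simplex is the best arrangement of directions when the norms are independent and the directions may not depend on them. They also considered *weight-dependent* couplings, where the directions are chosen after seeing the norms. They left that minimisation unsolved, and noted that its solution varies with $v$, so that it cannot serve a whole dataset. Their SimRFs+ minimise only the term of order $v^2$.

This suggests a question: *how close can a single coupling come to the unrestricted optimum at every input simultaneously?*

We answer it for the standard block size $m=d$. Our contributions are the following.

1. In Sec. 3.1 we solve the weight-dependent problem for comparable norms, both at a fixed input and on average over Gaussian data.
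2. In Sec. 3.2 we define OcRFs. We show that their regret is $1+(3+o(1))/d$ and that this is the least possible. Keeping either of the two independence restrictions forces regret at least $4/3-o(1)$.
3. In Sec. 4 we compute $\mathcal E^*(s)$, including its term of order $1/d$, with error bounds that remain useful as $s\to0$.

The longer proofs are in Appendix A.

## 2. Related Work

Orthogonal random features (ORFs) are due to Yu et al. (2016). Rowland et al. (2018) cast the choice of a Monte Carlo coupling as multi-marginal optimal transport. Reid et al. (2025) developed this view for random features. They found the optimal PRF coupling for $m=2$, with orthogonal or with free directions, and left larger $m$ open. That paper and Reid et al. (2023) are the closest to ours. Stochastic spherical-radial rules (Genz & Monahan, 1998; Munkhoeva et al., 2018) also rotate a simplex, but their quadrature weights can be negative.

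Several ingredients are classical. Certifying a configuration by tangent lines and positive semidefiniteness is the method of Yudin (1993) and Cohn & Kumar (2007) for points on one sphere. Orthocentric simplices are studied by Edmonds et al. (2005) and Kabluchko & Schange (2025). Subtracting the sample mean is the simplest form of Monte Carlo moment matching, and we stratify norms as in McKay et al. (1979).

## 3. Orthocentric Random Features (OcRFs)

Let $4\le m\le d$. Write $q_i=\|\boldsymbol w_i\|^2$, let $\mathbf G$ be the Gram matrix of the $\boldsymbol w_i$, and put

$$t_{ij}=\|\boldsymbol w_i+\boldsymbol w_j\|^2=q_i+q_j+2G_{ij}.$$

**Definition 3.1.** Given the $q_i$ and a probability vector $\boldsymbol z$ with entries below $1/2$, set

$$\omega_i=\frac{z_i^2}{1-2z_i},\qquad \kappa=\frac{\sum_i\omega_iq_i}{1+\sum_i\omega_i},\qquad c_i=\frac{q_i-\kappa}{1-2z_i}.\tag{1}$$

Let $\mathbf C=\mathrm{diag}(c_i)$ and $\mathbf G^z=(\mathbf I-\mathbf 1\boldsymbol z^\top)\mathbf C(\mathbf I-\boldsymbol z\mathbf 1^\top)$. If all $c_i\ge0$, the *orthocentric block* is

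$$\mathbf W=(\mathbf I-\mathbf 1\boldsymbol z^\top)\,\mathbf C^{1/2}\,\mathbf R,$$

where $\mathbf R$ consists of $m$ rows of an independent Haar orthogonal matrix.

The rows of $\mathbf W$ are orthogonal vectors minus their weighted mean. Disjoint edges of the resulting simplex are perpendicular, so it is orthocentric. Its Gram matrix is $\mathbf G^z$.

The formula for $\kappa$ is equivalent to $\kappa=\sum_ic_iz_i^2$. Hence $G^z_{ij}=c_i\delta_{ij}-c_iz_i-c_jz_j+\kappa$, and whatever the signs of the $c_i$,

$$G^z_{ii}=q_i,\qquad \mathbf G^z\boldsymbol z=0,\qquad t_{ij}=a_i+a_j\ \ (i\ne j),\quad\text{where } a_i=2q_i-c_i.\tag{2}$$

### 3.1. RF-Conformity and the Best Weight-Dependent Geometry

Expanding the square and averaging over rotations gives the formula of Reid et al. (2023):

$$\mathcal E(\pi,s)=e^s-m+\frac{e^{-s}}m\sum_{i\ne j}\mathbb E F_s(t_{ij}),\qquad F_s(t)=\sum_{k\ge0}\frac{(st/4)^k}{k!\,(d/2)_k}.\tag{3}$$

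Here $(b)_k$ is the rising factorial. The average of $\mathbb EF_s(t_{ij})$ over pairs is their *RF-conformity*. The weight-dependent problem is thus

$$\text{minimise }\sum_{i\ne j}F(t_{ij})\quad\text{over }\mathbf G\succeq0\text{ with }G_{ii}=q_i,\tag{4}$$

with $F=F_s$.

One may instead average the MSE over independent $\boldsymbol x,\boldsymbol y\sim\mathcal N(0,\sigma^2\mathbf I_d)$. A Gaussian integral shows that each pair then contributes a constant multiple of $e^{\beta t_{ij}}$, where $\beta=\sigma^2/(1+4\sigma^2)$. This is problem (4) with $F(t)=e^{\beta t}$.

**Lemma 3.2 (Optimality certificate).** *Let $F$ be differentiable and strictly convex. Suppose that $\mathbf G$ is feasible for (4) and that, for some vector $\boldsymbol z$ and some $\gamma>0$,*

$$\mathbf G\boldsymbol z=0,\qquad F'(t_{ij})=\gamma z_iz_j\quad(i\ne j).\tag{5}$$

*Then $\mathbf G$ is the unique minimiser.*

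*Proof.* Let $\mathbf G'\ne\mathbf G$ be feasible. By the tangent-line inequality, its objective exceeds that of $\mathbf G$ by more than $2\gamma\boldsymbol z^\top(\mathbf G'-\mathbf G)\boldsymbol z=2\gamma\boldsymbol z^\top\mathbf G'\boldsymbol z\ge0$. ∎

Condition (5) expresses all $\binom m2$ angles through the $m$ numbers $\sqrt\gamma z_i$, which must satisfy $m$ equations. The work lies in showing that these equations have a solution with $\mathbf G\succeq0$.

**Theorem 3.3 (Optimal geometry at a fixed input).** *Suppose $q_{\max}\le(1+m^{-1/3}/100)\,q_{\min}$. For every $s>0$, problem (4) with $F=F_s$ has a unique minimiser. It has rank $m-1$ and satisfies (5) for a positive probability vector $\boldsymbol z$.*

For Gaussian data the solution is more explicit and the hypothesis is much milder.

**Theorem 3.4 (Orthocentric blocks optimal for Gaussian data).** *Suppose $q_{\max}<3q_{\min}$. For every $\beta>0$ there is a probability vector $\boldsymbol z\in(0,1/4]^m$ for which the numbers (1) satisfy*

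$$c_i>0,\qquad z_i\propto e^{\beta(2q_i-c_i)}.$$

*The matrix $\mathbf G^z$ is the unique minimiser of (4) with $F(t)=e^{\beta t}$.*

For independent $\chi^2_d$ variables, Chernoff's bound gives $\mathbb P(q_{\max}\ge\tau q_{\min})\le m^2\big(4\tau/(1+\tau)^2\big)^{d/2}$. Both hypotheses therefore hold with probability tending to 1 as $d\to\infty$. The second fails with probability at most $m^2(3/4)^{d/2}$.

Call a configuration *closed* if $\sum_i\boldsymbol w_i=0$. When closure is possible, the SimRFs+ objective is minimised by every closed configuration. Condition (5) replaces closure by $\sum_iz_i\boldsymbol w_i=0$ and also fixes the remaining angles.

Write $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\top/m$, and let $\mathbf G^0=\mathbf{PCP}$ denote $\mathbf G^z$ for uniform $\boldsymbol z$. When feasible, $\mathbf G^0$ is the best closed configuration at order $v^4$. Indeed, for closed $\mathbf G$ the sum $\sum_{i\ne j}t_{ij}^2$ equals $4\|\mathbf G\|_F^2$ plus a function of the norms, and $\langle\mathbf G-\mathbf G^0,\mathbf G^0\rangle=\langle\mathbf G-\mathbf G^0,\mathbf C\rangle=0$.

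### 3.2. One Coupling for Every Input

From now on $m=d$. We use the geometry $\mathbf G^0$, which does not depend on the data, and we also couple the norms.

**Definition 3.5 (OcRFs).** Let $J=[4,4(d-1)]$ and $p=\mathbb P(\chi_d^2\notin J)$.

1. With probability $1-p$, split the law of $\chi^2_d$ conditioned on $J$ into $d$ intervals of equal probability. Draw one value from each interval independently, and shuffle these to obtain $q_1,\dots,q_d$.
2. Otherwise, draw one value from $\chi_d^2$ conditioned to lie outside $J$, and use it for every $q_i$.
3. With $\bar q$ the mean of the $q_i$, return

$$\mathbf W_{\rm oc}=\mathbf P\,\mathbf C^{1/2}\,\mathbf R,\qquad c_i=\frac d{d-2}\Big(q_i-\frac{\bar q}{d-1}\Big).$$

The second branch is exponentially rare and serves only to guarantee $c_i\ge0$. By (2), row $i$ has squared norm $q_i\sim\chi_d^2$. Its direction is uniform given that norm, so the row is exactly Gaussian. We call this coupling $\pi_{\rm oc}$.

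**Theorem 3.6 (OcRFs have asymptotically minimal regret).** *As $d\to\infty$, both $\mathrm{Reg}(\pi_{\rm oc})$ and $\inf_\pi\mathrm{Reg}(\pi)$ equal*

$$1+\frac3d+O\Big(\frac1{d\log d}\Big).$$

The bound holds for each kernel entry. On any dataset, the expected squared Frobenius error of the OcRF kernel matrix is therefore within the same factor of that of any coupling, including one optimised for the dataset.

**Corollary 3.7 (Both restrictions must be dropped).** *If the norms of $\pi$ are independent, or if its directions are jointly independent of its norms, then $\mathrm{Reg}(\pi)\ge4/3-o(1)$. SimRFs have infinite regret. At $s=1/d$ their MSE is $(3/10+o(1))\,d$ times that of OcRFs.*

The first case covers SimRFs+. The second covers the norm-coupled and antithetic ensembles of Reid et al. (2025), used with $d$ features.

## 4. From SimRFs to the Optimal Coupling: the Theory

We treat directions and norms separately. Let $d$ be large and, unless stated otherwise, let $0<s\le4\log d$. The notation $\widetilde O$ hides a fixed power of $\log d$. All bounds are uniform in $s$ and $\pi$. Put

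$$B(s)=e^s-1-s-\frac{s^2}2.$$

For the geometry $\mathbf G^0$, Eq. (2) reads

$$t^0_{ij}=a_i+a_j,\qquad a_i=\theta q_i+\eta\bar q,\qquad \theta=\frac{d-4}{d-2},\quad \eta=\frac d{(d-1)(d-2)}.\tag{6}$$

Let $\mu=\theta+\eta=1-\frac1{d-1}$. For any coupling $\pi$, define $\mathcal E^0(\pi,s)$ by substituting $t^0_{ij}$ for $t_{ij}$ in (3). This quantity depends only on the joint law of the norms, and is defined even when $\mathbf G^0$ is indefinite. For OcRFs it equals $\mathcal E$.

**Lemma 4.1 (Gain from the directions).**

*(a) Every coupling satisfies $\mathcal E(\pi,s)\ge\mathcal E^0(\pi,s)-\frac{s^3}{2d}-\widetilde O(s^3d^{-3/2})$.*

*(b) Every almost surely closed coupling satisfies $\mathcal E(\pi,s)\ge\mathcal E^0(\pi,s)-\widetilde O(s^4/d+s^3d^{-3/2})$.*

*(c) There is a coupling $\pi_s$, made of orthocentric blocks, with $\mathcal E(\pi_s,s)\le\mathcal E(\pi_{\rm oc},s)-\frac{s^3}{2d}+\widetilde O(s^3d^{-3/2})$.*

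**Lemma 4.2 (Gain from the norms).** *There is a function, independent of the coupling,*

$$\Lambda(s)=B(s)+\frac1d\Big(\frac32s^2+\frac32s^3+\frac18s^4\Big)+\widetilde O(s^2/d^2),$$

*for which the following hold up to an additive $\widetilde O(s^3d^{-3/2})$.*

*(a) Every coupling has $\mathcal E^0\ge\Lambda$.*

*(b) OcRFs have $\mathcal E^0=\Lambda+O\big(s^2/(d^2\log d)\big)$.*

*(c) Independent norms give $\mathcal E^0=\Lambda+\frac{s^2}{2d}+\widetilde O(s^2/d^2)$.*

**Theorem 4.3 (Least MSE over all couplings).** *For $0<s\le4\log d$,*

$$\mathcal E^*(s)=\Lambda(s)-\frac{s^3}{2d}+O\Big(\frac{s^2}{d^2\log d}\Big)+\widetilde O(s^3d^{-3/2}).\tag{7}$$

*For every $s>0$, we have $e^s-d\le\mathcal E^*(s)\le\mathcal E(\pi_{\rm oc},s)\le e^s-1$.*

*Proof.* The lower bound in (7) follows from parts (a) of the two lemmas. The upper bound follows from Lemmas 4.1(c) and 4.2(b).

The bound $e^s-d$ is immediate from (3). By (6), $t^0_{ij}$ is a convex combination of the variables $2\mu q_l$. Hence $\mathbb EF_s(t^0_{ij})\le\mathbb EF_s(2\mu q_1)=e^{\mu s}\le e^s$, which gives the last inequality. ∎

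*Proof of Theorem 3.6.* For $s\le4\log d$, Eq. (7) gives $\mathcal E^*(s)\ge s^3/6+s^2/d$. Together with Lemma 4.2(b), it also gives

$$\mathcal E(\pi_{\rm oc},s)-\mathcal E^*(s)\le\frac{s^3}{2d}+O\Big(\frac{s^2}{d^2\log d}\Big)+\widetilde O(s^3d^{-3/2}).$$

Dividing gives the claimed upper bound in this range. For larger $s$ the ratio is $1+O(d^{-3})$, by the second part of Theorem 4.3.

Now let $\pi$ be any coupling. For fixed $d$ and $s\to0$,

$$\mathcal E(\pi,s)=\frac s{d^2}\,\mathbb E\Big\|\sum_i\boldsymbol w_i\Big\|^2+O(s^2),\qquad \mathcal E^*(s)=O(s^2).\tag{8}$$

Finite regret therefore forces $\pi$ to be almost surely closed. For such $\pi$, take $s=d^{-1/2}$. Lemmas 4.1(b) and 4.2(a) give $\mathcal E(\pi,s)\ge\Lambda(s)-\widetilde O(s^3d^{-3/2})$. By (7),

$$\mathcal E(\pi,s)-\mathcal E^*(s)\ge\frac{s^3}{2d}-\widetilde O(s^3d^{-3/2}),\qquad \mathcal E^*(s)=\frac{s^3}6\big(1+\widetilde O(d^{-1/2})\big).$$

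Thus $\mathrm{Reg}(\pi)\ge1+3/d-\widetilde O(d^{-3/2})$. ∎

Table 1 compares the mechanisms at a fixed input. Its last two rows follow from Lemma 4.2 and Theorem 4.3, and the first two are derived in Appendix A.5.

| Mechanism | $\lim_{d\to\infty}d\,(\mathcal E-B(s))$ |
|---|---|
| SimRFs | $\frac12s+3s^2+\frac32s^3+\frac18s^4$ |
| Best coupling with independent norms, tuned to $s$ | $2s^2+s^3+\frac18s^4$ |
| OcRFs | $\frac32s^2+\frac32s^3+\frac18s^4$ |
| Best coupling, tuned to $s$ | $\frac32s^2+s^3+\frac18s^4$ |

*Table 1. The term of order $1/d$ in the normalised error. Lower is better.*

At fixed $v$, OcRFs improve on SimRFs by a relative amount of order $1/d$. When $v\ll d^{-1/4}$, the term $s/(2d)$ dominates the SimRF error and the factor of improvement diverges.

### 4.1. Implementation and Complexity

To apply $\mathbf W_{\rm oc}$, compute $\mathbf R\boldsymbol x$, rescale its coordinates and subtract their mean. This adds $O(d)$ operations to ORFs, as SimRFs do. Sampling the norms takes $d$ quantile evaluations and no optimisation. The tuned block of Theorem 3.4 is equally cheap to apply. Its weights are found by three nested scalar bisections (Appendix A.2), whose innermost step costs $O(m)$.

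## 5. Conclusion

The optimal coupling of a PRF block depends on the input, but ignoring the input need only cost a factor $1+(3+o(1))/d$ in MSE. A centred orthogonal block with stratified norms attains this bound. Our results concern a single block and the MSE of kernel entries. We have run no experiments and make no claim about downstream accuracy. The exact minimiser of (4) for widely differing norms remains open.

## References

- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- Choromanski, K. et al. Rethinking attention with Performers. *ICLR*, 2021.
- Cohn, H. and Kumar, A. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20, 2007.
- Edmonds, A., Hajja, M. and Martini, H. Orthocentric simplices and their centers. *Results Math.* 47, 2005.
- Genz, A. and Monahan, J. Stochastic integration rules for infinite regions. *SIAM J. Sci. Comput.* 19, 1998.
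- Kabluchko, Z. and Schange, P. Angles of orthocentric simplices. arXiv:2505.05048, 2025.
- McKay, M., Beckman, R. and Conover, W. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* 21, 1979.
- Munkhoeva, M., Kapushev, Y., Burnaev, E. and Oseledets, I. Quadrature-based features for kernel approximation. *NeurIPS*, 2018.
- Reid, I., Choromanski, K., Likhosherstov, V. and Weller, A. Simplex random features. *ICML*, 2023.
- Reid, I., Markou, S., Choromanski, K., Turner, R. and Weller, A. Variance-reducing couplings for random features. *ICLR*, 2025.
- Rowland, M. et al. Geometrically coupled Monte Carlo sampling. *NeurIPS*, 2018.
- Watson, G. N. *A Treatise on the Theory of Bessel Functions*. 2nd ed., 1944.
- Yu, F. et al. Orthogonal random features. *NeurIPS*, 2016.
- Yudin, V. The minimum of potential energy of a system of point charges. *Discrete Math. Appl.* 3, 1993.

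## A. Supplementary Proofs

We use the product formula for Bessel functions (Watson, 1944, §15.41). For $b>0$ there are positive numbers $\alpha_k$ with

$$H_b(y):=\sum_{k\ge0}\frac{y^k}{k!\,(b)_k}=\prod_{k\ge1}\Big(1+\frac y{\alpha_k}\Big).\tag{9}$$

Comparing coefficients gives $\sum\alpha_k^{-1}=1/b$ and $\sum\alpha_k^{-2}=1/(b^2(b+1))$. Termwise differentiation gives

$$F_s^{(n)}(t)=\frac{(s/4)^n}{(d/2)_n}H_{d/2+n}(st/4).$$

Throughout, $L=\log F_s'$.

### A.1. Proof of Theorem 3.3 (Optimal Geometry at a Fixed Input)

Since $F_s(t)$ depends only on $st$, we may rescale so that $1\le q_i\le1+\varepsilon$, where $\varepsilon=m^{-1/3}/100$. Note that $35\varepsilon<1/4$. By (9), $L'(t)$ is a sum of terms $(t+b_k)^{-1}$ with $b_k>0$. Hence

$$L'>0,\qquad 0\le-L''\le L'/t,\qquad 0\le L'''\le2L'/t^2.\tag{10}$$

Define the mean $M(u,u')=L^{-1}\big(\frac12L(u)+\frac12L(u')\big)$. By (10), $L'$ decreases and $tL'(t)$ increases. The second fact makes $L$ convex in $\log t$, so $M\ge\sqrt{uu'}$. On $[1,3]^2$ we obtain

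$$\partial_uM=\frac{L'(u)}{2L'(M)}\ge\frac12\min\Big(1,\frac Mu\Big)\ge\frac1{2\sqrt3}>0.28.$$

**Solving the equations.** For $\boldsymbol u\in[1,3]^m$, let $\boldsymbol z$ be the probability vector with $z_i\propto e^{L(u_i)/2}$. Define $\mathbf G$ by $G_{ii}=q_i$ and $t_{ij}=M(u_i,u_j)$ for $i\ne j$. The second condition in (5) then holds, and

$$g_i(\boldsymbol u):=2(\mathbf G\boldsymbol z)_i=\sum_jz_jM(u_i,u_j)+z_i(4q_i-u_i)-q_i-\sum_jz_jq_j.$$

By Brouwer's theorem, the map $\boldsymbol u\mapsto\boldsymbol u-\boldsymbol g(\boldsymbol u)$, clipped to the cube, has a fixed point. At that point $u_i>1$ implies $g_i\le0$, and $u_i<3$ implies $g_i\ge0$.

Let $u_i$ be the largest coordinate, $u_k$ the smallest, and $\delta=u_i-u_k$. Then $z_k\le z_i$ and $z_k\le1/4$. If $\delta>0$, then, using $4q_i-u_i>0$,

$$0\ge g_i-g_k\ge(0.28-z_k)\delta-(1-4z_k)(q_i-q_k)\ge0.03\,\delta-\varepsilon.$$

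So in all cases $\delta\le34\varepsilon$. If $u_i=3$, then $g_i\ge1-\delta-2\varepsilon>0$. If $u_k=1$, then $g_k\le\delta+\varepsilon-1/4<0$. Both contradict the fixed-point conditions. The fixed point is therefore interior, and $\mathbf G\boldsymbol z=0$.

**Positivity.** Let $h=L^{-1}$. By (10), at points $L(t)$ with $t\ge1$,

$$h''=-\frac{L''}{L'^3}\ge0,\qquad |h'''|=\frac{|3L''^2-L'L'''|}{L'^5}\le\frac3{L'^3}.$$

Put $\ell=L(u_k)$ and $\ell_j=(L(u_j)-\ell)/2$, so that $0\le\ell_j\le\delta L'(u_k)/2$. Then $M(u_j,u_l)=h(\ell+\ell_j+\ell_l)$ differs from its quadratic Taylor polynomial at $\ell$ by at most

$$\tfrac12\delta^3\big(L'(u_k)/L'(u_i)\big)^3\le\tfrac12\delta^3(1+\delta)^3\le\delta^3.$$

For a nonzero $\boldsymbol y\perp\mathbf 1$, matrix entries that depend on only one index drop out of the quadratic form. Therefore

$$2\boldsymbol y^\top\mathbf G\boldsymbol y\ge\sum_j(4q_j-u_j)y_j^2+h''(\ell)\Big(\sum_j\ell_jy_j\Big)^2-m\delta^3\|\boldsymbol y\|^2\ge(1-m\delta^3)\|\boldsymbol y\|^2>0.$$

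Since $\mathbb R^m=\mathbf 1^\perp\oplus\mathbb R\boldsymbol z$ and $\mathbf G\boldsymbol z=0$, the matrix $\mathbf G$ is positive semidefinite of rank $m-1$. Lemma 3.2 completes the proof. ∎

### A.2. Proof of Theorem 3.4 (Orthocentric Blocks Optimal for Gaussian Data)

Treat $\kappa\in[0,q_{\max}/3]$ as a parameter, so that $q_i-\kappa>0$. For $\nu\in\mathbb R$, consider the equation

$$\log z_i+\beta\,\frac{q_i-\kappa}{1-2z_i}=2\beta q_i+\nu.$$

Its left side increases from $-\infty$ to $\infty$ on $(0,1/2)$, so it has a unique solution there. As $\nu$ increases, $\sum_iz_i$ increases from $0$ to $m/2$. A unique $\nu$ therefore makes $\boldsymbol z$ a probability vector, and this vector is continuous in $\kappa$. With $c_i=(q_i-\kappa)/(1-2z_i)>0$ and $a_i=2q_i-c_i$, we have $z_i=e^{\nu+\beta a_i}$.

The three inequalities $z_i\le1/4$, $c_i\le2(q_i-\kappa)$ and $a_i\ge2\kappa$ are equivalent. They hold at the index with the smallest $z_i$, because $m\ge4$. That index also has the smallest $a_i$, so they hold at every index. Thus

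$$0<\sum_ic_iz_i^2\le\tfrac12(q_{\max}-\kappa).$$

The continuous function $\sum_ic_iz_i^2-\kappa$ is positive at $\kappa=0$ and nonpositive at $\kappa=q_{\max}/3$. At one of its zeros, (1) holds and $\mathbf G^z\succeq0$. By (2), $\mathbf G^z\boldsymbol z=0$ and $F'(t_{ij})=\beta e^{-2\nu}z_iz_j$. Now apply Lemma 3.2. ∎

### A.3. Proof of Lemma 4.1 (Gain from the Directions)

Put $\lambda=s/(2d)$, $f=e^{-s}F_s$ and $\xi_i=q_i-d$. Use (9) and the inequalities $y-y^2/2\le\log(1+y)\le y$. For $n\le5$ and $t\ge0$, they give

$$f^{(n)}(t)\le\lambda^ne^{\lambda(t-2d)},\qquad f^{(n)}(t)=\lambda^n\exp\Big(\lambda(t-2d)+O\big((1+\lambda t)^2/d\big)\Big).\tag{11}$$

Eq. (9) also gives $0<L'\le L'(0)=\lambda d/(d+2)$ and $0\le-L''\le2\lambda^2/d$.

**A rank-one approximation of the gradient.** With $a_i$ as in (6), let $\zeta_i=\sqrt{2f'(2a_i)}$, and define $e_{ij}$ by

$$2f'(t^0_{ij})=\zeta_i\zeta_j+e_{ij}.$$

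The bound on $L''$ gives $0\le e_{ij}\le2f'(t^0_{ij})\,\lambda^2(a_i-a_j)^2/d$. Let $\boldsymbol\Gamma=\mathbf G-\mathbf G^0$, which has zero diagonal. Taylor's formula gives

$$Z:=\sum_{i\ne j}\big(f(t_{ij})-f(t^0_{ij})\big)=\boldsymbol\zeta^\top\boldsymbol\Gamma\boldsymbol\zeta+\sum_{i\ne j}\big(e_{ij}\Gamma_{ij}+k_{ij}\Gamma_{ij}^2\big),\tag{12}$$

where

$$k_{ij}=4\int_0^1(1-\tau)\,f''\big((1-\tau)t^0_{ij}+\tau t_{ij}\big)\,d\tau\ge0.$$

By (3), $\mathcal E-\mathcal E^0=\mathbb EZ/d$. Also $\boldsymbol\zeta^\top\mathbf G\boldsymbol\zeta\ge0$ and $\boldsymbol\zeta^\top\mathbf G^0\boldsymbol\zeta=\sum_ic_i(\zeta_i-\bar\zeta)^2$.

**Atypical norms.** Let $\Omega$ be the event $\max_i|\xi_i|\le\sqrt d\log d$. A union bound gives $\mathbb P(\Omega^c)\le2de^{-(\log d)^2/8}$ for every coupling.

Let $Q=q_{\max}$. We always have $0\le a_i\le Q$, $|c_i|\le2Q$, $|\Gamma_{ij}|\le2Q$ and $\zeta_i^2\le2\lambda e^{2\lambda Q}$. The derivative of $\zeta_i$ with respect to $a_i$ is $\zeta_iL'(2a_i)\le\lambda\zeta_i$. Hence (12) gives

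$$Z\ge-O\big(d^2\lambda^3Q^3e^{2\lambda Q}\big).$$

The second moment of $Q^3e^{2\lambda Q}$ is at most polynomial in $d$. By Cauchy–Schwarz, $\mathbb E[Z;\Omega^c]\ge-O(s^3d^{-10})$.

**Typical norms.** On $\Omega$, both $a_i$ and $c_i$ equal $d+\widetilde O(\sqrt d)$, and $e_{ij}=\widetilde O(\lambda^3)$.

For $\tau\le1/\log d$, the argument of $f''$ in $k_{ij}$ is at least $(1-1/\log d)\,t^0_{ij}$. Since $f''$ is increasing, (11) bounds it below there by a constant multiple of $\lambda^2$. Thus $k_{ij}\ge2c\lambda^2/\log d$ for an absolute constant $c>0$. Using half of this term to absorb $e_{ij}\Gamma_{ij}$ gives

$$Z\ge\boldsymbol\zeta^\top\boldsymbol\Gamma\boldsymbol\zeta+\frac{c\lambda^2}{\log d}\|\boldsymbol\Gamma\|_F^2-\widetilde O(s^4/d^2).\tag{13}$$

By the mean value theorem, $\zeta_i-\zeta_j=\sqrt{2\lambda^3}\,(\xi_i-\xi_j)\big(1+\widetilde O(d^{-1/2})\big)$. Summing squares over pairs, we find on $\Omega$ that

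$$\|\mathbf P\boldsymbol\zeta\|^2=\widetilde O(s^3/d),\qquad \frac1d\boldsymbol\zeta^\top\mathbf G^0\boldsymbol\zeta=2\lambda^3\|\mathbf P\boldsymbol\xi\|^2\big(1+\widetilde O(d^{-1/2})\big).\tag{14}$$

**Part (a).** In (13), use $\boldsymbol\zeta^\top\boldsymbol\Gamma\boldsymbol\zeta\ge-\boldsymbol\zeta^\top\mathbf G^0\boldsymbol\zeta$. Then apply (14), noting that $\mathbb E\|\mathbf P\boldsymbol\xi\|^2=2d^2-d\,\mathbb E\bar\xi^2\le2d^2$ and $4\lambda^3d^2=s^3/(2d)$.

**Part (b).** For a closed configuration $\boldsymbol\Gamma\mathbf 1=0$, so $\boldsymbol\zeta^\top\boldsymbol\Gamma\boldsymbol\zeta\ge-\|\boldsymbol\Gamma\|_F\|\mathbf P\boldsymbol\zeta\|^2$. Minimising the right side of (13) over $\|\boldsymbol\Gamma\|_F$ gives $Z\ge-\widetilde O(s^4)$ on $\Omega$.

**Part (c).** Draw the norms as for OcRFs. Off $\Omega$, use $\mathbf G^0$. On $\Omega$, use $\mathbf G^z$ with $\boldsymbol z\propto\boldsymbol\zeta$.

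On $\Omega$ we have $dz_i=1+\widetilde O(sd^{-1/2})$. By (1), the new $c_i$ are positive, and $\kappa$ and $c_iz_i$ differ from their values at uniform $\boldsymbol z$ by $\widetilde O(sd^{-1/2})$. Therefore $\Gamma_{ij}=\widetilde O(sd^{-1/2})$ and $k_{ij}=O(\lambda^2)$. Since $\mathbf G^z\boldsymbol\zeta=0$, Eq. (12) gives

$$Z=-\boldsymbol\zeta^\top\mathbf G^0\boldsymbol\zeta+\widetilde O(s^4/d).$$

The stratification bound (18), proved below without using this lemma, shows that $\mathbb E[\|\mathbf P\boldsymbol\xi\|^2;\Omega]=2d^2-O(1)$. Eq. (14) now completes the proof. ∎

### A.4. Proof of Lemma 4.2 (Gain from the Norms)

**A reference value.** Let $q,q'$ be independent $\chi_d^2$ variables and let $N\sim\mathrm{Poisson}(u)$. Taking moments of $\chi^2_{2d}$ recovers the ORF conformity of Reid et al. (2023), in the form

$$e^{-u}\,\mathbb EF_u(q+q')=\mathbb E\prod_{j=0}^{N-1}\frac{d+j}{d+2j}.$$

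Write $N^{(k)}$ for the falling factorial. Uniformly in $N$, the product equals

$$1-\frac{N^{(2)}}{2d}+\frac{N^{(2)}+N^{(3)}+N^{(4)}/8}{d^2}+O\big(N^6\mathbf 1_{N\ge2}/d^3\big).$$

For $S\in[0,1]$, let $\mathcal R_S$ be the value of (3) when each $t_{ij}$ has the law of $(1-\frac S{d-1})(q+q')$. Take $u=s(1-\frac S{d-1})$, use $\mathbb EN^{(k)}=u^k$, and expand $e^{u-s}$. This gives

$$\mathcal R_S=B(s)+(1-S)s+\frac1d\Big[\Big(\frac32+S+\frac{S^2}2\Big)s^2+\Big(1+\frac S2\Big)s^3+\frac{s^4}8\Big]+\widetilde O(s^2/d^2).\tag{15}$$

**Comparison with the reference.** Shuffling the indices does not change $\mathcal E^0$, so assume that the norms are exchangeable. Both $t^0_{12}$ and $\mu(q+q')$ have mean $t_*=2\mu d$. Expand $f$ to fourth order at $t_*$. By (11),

$$f_n:=f^{(n)}(t_*)=\lambda^n\big(1+\widetilde O(1/d)\big).$$

Each deviation from $t_*$ is a nonnegative combination of centred $\chi^2_d$ variables, with total weight at most 2. By (11) and convexity, the expected remainder is at most $\lambda^5\,\mathbb E\big[|2\xi_1|^5e^{2\lambda|\xi_1|}\big]=\widetilde O(s^3d^{-5/2})$.

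The first-order terms have mean zero. The two variances are

$$\mathrm{Var}\,t^0_{12}=4d\theta^2+2\theta^2\,\mathbb E\xi_1\xi_2+(8\theta\eta+4\eta^2)\,\mathbb E\bar\xi^2,\qquad \mathrm{Var}\big(\mu(q+q')\big)=4d\mu^2.$$

At orders $n=3,4$, replace the two deviations by $\xi_1+\xi_2$ and $q+q'-2d$, and replace $f_n$ by $\theta^2f_2\lambda^{n-2}$. Each deviation changes by $O(d^{-1/2})$ in $L^4$, so these replacements cost $\widetilde O(s^3d^{-5/2})$.

At these orders, powers of a single variable now cancel between the two expansions, because the marginals agree. The mixed monomials of orders 2 to 4 are those of $\theta^2f_2\,\varphi(\xi_1)\varphi(\xi_2)$, where

$$\varphi(\xi)=\xi+\frac\lambda2\xi^2+\frac{\lambda^2}6\xi^3.$$

The remaining monomials of that product, of orders 5 and 6, again cost $\widetilde O(s^3d^{-5/2})$.

Write $V(\psi)=\frac1d\mathrm{Var}\sum_i\psi(\xi_i)$. Then $(d-1)\,\mathrm{Cov}(\varphi(\xi_1),\varphi(\xi_2))=V(\varphi)-\mathrm{Var}\,\varphi(\xi_1)$. Multiplying the comparison by $d-1$ yields

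$$\mathcal E^0=\Lambda+\theta^2f_2V(\varphi)+(d-1)f_2(4\theta\eta+2\eta^2)\,\mathbb E\bar\xi^2+\widetilde O(s^3d^{-3/2}),\tag{16}$$

where we define

$$\Lambda=\mathcal R_1-2d(d-1)f_2(\mu^2-\theta^2)-\theta^2f_2\,\mathrm{Var}\,\varphi(\xi_1).$$

We have $\mu^2-\theta^2=2/d+O(d^{-2})$ and $\mathrm{Var}\,\varphi(\xi_1)=2d+\widetilde O(1)$. Up to $\widetilde O(s^2/d^2)$, the two subtracted terms are therefore $s^2/d$ and $s^2/(2d)$. With (15), this gives the stated expansion of $\Lambda$.

**Parts (a) and (c).** The two middle terms of (16) are nonnegative, which proves (a). For independent norms, $V(\varphi)=\mathrm{Var}\,\varphi(\xi_1)$ and $\mathbb E\bar\xi^2=2$, which proves (c).

**Part (b).** The probability $p$ in Definition 3.5 is exponentially small. Conditioning on the branch and applying Cauchy–Schwarz gives, for any $\psi$ with finite fourth moment,

$$V(\psi)\le\frac1d\sum_{j=1}^d\mathrm{Var}\big(\psi(\xi)\mid\text{stratum }j\big)+e^{-cd}\|\psi(\xi_1)\|_{L^4}^2.\tag{17}$$

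For $\psi(\xi)=\varphi(\xi)-\xi$, the $L^4$ norm is $O(s)$. Hence $V(\psi)=O(s^2)$.

The linear part needs a sharper bound. The density of $\sqrt q$ conditioned on $q\in J$ is the standard Gaussian density times a log-concave function. By the contraction theorem of Caffarelli (2000), $\sqrt q$ is then an increasing 1-Lipschitz function of a standard Gaussian $g$. So $q$ is a $4\sqrt d$-Lipschitz function of $g$.

The two outermost strata of $g$ have conditional variance $O(1/\log d)$. The Gaussian density at its $u$-quantile is at least a constant times $u\sqrt{\log(e/u)}$ for $u\le1/2$. Hence the $j$th stratum from the nearer end has squared width $O\big(1/(j^2\log(ed/j))\big)$ for $j\ge2$. The conditional variances of $g$ therefore sum to $O(1/\log d)$, and (17) gives

$$V(\xi)=d\,\mathbb E\bar\xi^2=O(1/\log d).\tag{18}$$

Thus $V(\varphi)=O(1/\log d+s^2)$. Substituting in (16) proves (b). ∎

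### A.5. Proof of Corollary 3.7 (Both Restrictions Must Be Dropped) and Table 1

By (7), $\mathcal E^*(s)=(3/2+o(1))\,s^2/d$ uniformly for $s\le d^{-2}$.

**Independent norms.** Lemmas 4.1(a) and 4.2(c) give

$$\mathcal E\ge B(s)+\frac1d\Big(2s^2+s^3+\frac{s^4}8\Big)-\widetilde O(s^2d^{-2}+s^3d^{-3/2}).$$

Taking $s=d^{-2}$ gives regret at least $4/3-o(1)$.

For fixed $s$ this bound is attained. On $\Omega$, use the block from the proof of Lemma 4.1(c); that proof applies because $\mathbb E\|\mathbf P\boldsymbol\xi\|^2=2d^2-2d$. Off $\Omega$, use orthogonal directions, which contribute a superpolynomially small amount. This gives the second row of Table 1.

**Directions independent of the norms.** By (8) we may assume that $\pi$ is closed. Let $\mathbf W$ have rows $\boldsymbol w_i$, and put $\mathbf A=\mathbf W^\top\mathbf W/d-\mathbf I$. The leading term of $\widehat K/K-1$ is then $\frac12(\boldsymbol x+\boldsymbol y)^\top\mathbf A(\boldsymbol x+\boldsymbol y)$. Averaging its square over directions gives

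$$\lim_{s\to0}\frac{\mathcal E(\pi,s)}{s^2}=\frac{\mathbb E\big[2\|\mathbf A\|_F^2+(\mathrm{tr}\,\mathbf A)^2\big]}{4(d+2)}.\tag{19}$$

Let $\boldsymbol r$ be the vector of norms and $\widehat{\mathbf G}$ the Gram matrix of the directions. Closure and independence give $\mathbb E\,\mathrm{tr}\big(\widehat{\mathbf G}\,\mathbb E[\boldsymbol r\boldsymbol r^\top]\big)=0$. So $\widehat{\mathbf G}$ almost surely annihilates the range of $\mathbb E[\boldsymbol r\boldsymbol r^\top]$.

If that range is a line, all the norms are equal. Then $\mathbb E(\mathrm{tr}\,\mathbf A)^2=2d$, and the regret is at least of order $d$.

Otherwise $\mathbf G$ has a kernel of dimension at least two. Its off-diagonal part then has two eigenvalues at most $-q_{\min}$, so $\|\mathbf G\|_F^2\ge\sum_iq_i^2+2q_{\min}^2$. Since $q_{\min}=(1-o(1))d$ on $\Omega$,

$$\mathbb E\|\mathbf A\|_F^2=\frac{\mathbb E\|\mathbf G\|_F^2}{d^2}-d\ge4-o(1).$$

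Thus (19) is at least $(2-o(1))/d$, and the regret is at least $4/3-o(1)$.

**SimRFs.** These are not closed, so (8) shows that their regret is infinite. For SimRFs,

$$t_{12}=(q+q')\Big(1-\frac S{d-1}\Big),\qquad S=\frac{2\sqrt{qq'}}{q+q'}\in[0,1].$$

The variable $S$ is independent of $q+q'$, and $\mathbb ES=(\mathbb E\sqrt q)^2/d=1-\frac1{2d}+O(d^{-2})$. Averaging (15) over $S$ gives

$$\mathcal E_{\rm SimRF}=B(s)+\frac1d\Big(\frac s2+3s^2+\frac32s^3+\frac{s^4}8\Big)+\widetilde O(s/d^2),$$

which is the first row of Table 1. At $s=1/d$ this equals $(1/2+o(1))d^{-2}$. By Lemma 4.2(b), the error of OcRFs there is $(5/3+o(1))d^{-3}$, so the ratio is $(3/10+o(1))d$. ∎
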